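# Constrained simulated annealing with quasi-polynomial convergence for nonbipartite weighted matching

Claude

*Autonomous unpublished manuscript*

**Abstract** We study *balanced constrained simulated annealing* (BCSA), a variant of the descent–ascent algorithm of Wah, Chen and Wang. Its penalties are steered so that every constraint is violated with the same small probability. We prove that, from a balanced start, BCSA follows the Gibbs distribution on the feasible set under geometric cooling, at a rate governed by the spectral gap at balanced penalties. Our main result applies this to minimum-cost perfect matching in an arbitrary graph with $n$ vertices and integer costs between $0$ and $W$. The algorithm keeps one matching, uses one artificial variable and one penalty for each pair of vertices, and exchanges two edges per move. It finds an exact optimum with probability $0.9$ in $n^{O(\log n)}(\log W)^{O(1)}$ trials, whereas the same moves with a single common penalty can need exponential time under every schedule. We also construct instances on which every penalty vector that makes feasibility likely gives relaxation time $n^{\Omega(\log n)}$ at low temperature. The order of the exponent is therefore optimal for reaching equilibrium with these moves. Last, we show that BCSA solves problems made of a chain of stages in time polynomial in the number of stages, the number of states per stage, and $\log W$.

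**Keywords** Simulated annealing · Dynamic penalty methods · Finite-time convergence · Geometric cooling · Nonbipartite matching · Spectral gap

## 1 Problem definition

Consider the discrete constrained problem

$$(P_d):\quad \min_{z\in\mathcal Z} f(z)\qquad\text{subject to } h(z)=0, \tag{1}$$

where $\mathcal Z$ is finite and $h_i(z)\in\{0,1\}$ indicates whether constraint $i$ is violated, $i=1,\dots,m$. For $\alpha\in\mathbb R^m$, its penalty function is $L(z,\alpha)=f(z)+\alpha\cdot h(z)$. Unmarked norms are Euclidean, and unmarked logarithms are natural.

**Definition 1** The *equilibrium* at temperature $T>0$ is the distribution $\pi_{\alpha,T}(z)\propto e^{-L(z,\alpha)/T}$. The *constrained Gibbs distribution* $\mu_T$ is $\pi_{\alpha,T}$ conditioned on $h=0$.

The distribution $\mu_T$ does not depend on $\alpha$. It concentrates on the constrained global minima as $T\to0$.

**Definition 2** Let $x(\alpha,T)$ be the mean of $h$ under $\pi_{\alpha,T}$. Given $\delta>0$, the pair $(\alpha,T)$ is *balanced* if $\delta/2\le x_i(\alpha,T)\le3\delta/2$ for all $i$.

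Wah, Chen and Wang [20] proposed constrained simulated annealing (CSA), which descends in $z$ and ascends in $\alpha$ within one search. Their analysis is asymptotic and uses logarithmic cooling, while their implementation cools geometrically. This leaves a basic question unanswered. Can such a search, with geometric cooling, provably reach an exact optimum where ordinary annealing is exponentially slow?

We take up this question for a classical failure of simulated annealing (SA), namely exact matching in general graphs [16].

**Definition 3** In the *matching problem*, $n\ge4$ is even, each edge $e$ of the complete graph $K_n$ has an integer cost $0\le c_e\le W$, where $W\ge2$, and we seek a perfect matching of minimum cost. A *2-exchange* replaces two edges of a perfect matching by two other edges on the same four vertices.

Any graph that has a perfect matching fits this definition after its missing edges are given cost $nW$. The problem is a demanding test for a penalty method. Multipliers on its degree constraints leave a duality gap, and its polytope has no extended formulation of subexponential size [15]. Edmonds' algorithm [3] closes the gap by manipulating nested odd sets, called blossoms. The algorithm studied here has no such operations.

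We make three contributions.

First, we present BCSA in Sect. 3 and prove a finite-time convergence theorem for it in Sect. 4.1. From a balanced start, the penalties stay balanced under geometric cooling. The spectral gap therefore has to be bounded only at balanced pairs.

Second, we prove in Sect. 4.2 that balance gives the 2-exchange chain a gap of at least $n^{-O(\log n)}$ for inverse-polynomial $\delta$, at all temperatures and for all costs. BCSA consequently solves the matching problem in quasi-polynomial time. To our knowledge, this is the first subexponential guarantee for exact matching in general graphs by an annealing algorithm that keeps one matching and changes a bounded number of edges per move. Section 4.3 gives a polynomial bound for staged problems.

Last, we prove two lower bounds in Sect. 5. With one common penalty in place of individual penalties, the search can take exponential time. With arbitrary individual penalties that make feasibility likely, reaching equilibrium can still take time $n^{\Omega(\log n)}$.

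## 2 Previous work

### 2.1 Annealing with dynamic penalties

For a fixed energy, Hajek [4] showed that SA converges to the global minima exactly when $\sum_k e^{-d^*/T_k}=\infty$. Here $d^*$ is the depth of the deepest nonglobal local minimum. Large penalties can make $d^*$ large. The convergence statements of [20], for CSA and its constraint-partitioned version, also use logarithmic schedules. We do not rely on those statements.

Raising the weights of violated constraints goes back at least to the breakout method [12]. Adjusting Gibbs parameters toward prescribed frequencies underlies flat-histogram sampling [21] and adaptive scheduling in networks [8]. Dong and Jain [1] prescribe the probability that each vertex is unmatched in their approximation of the permanent. Our penalty update is of the same type. What we add is a bound on its error during cooling that does not depend on the scale of the objective.

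### 2.2 Annealing and sampling for matchings

Sasaki and Hajek [16] proved that a class of annealing algorithms needs superpolynomial expected time for maximum matching. Nearly maximum matchings can be found in polynomial time [6,16]. Jerrum, Sinclair and Vigoda [7] sample perfect matchings of bipartite graphs by learning weights for pairs of unmatched vertices. Štefankovič, Vigoda and Wilmes [19] showed that, on some general graphs, every chain of that type either mixes exponentially slowly or makes perfect matchings exponentially unlikely. Rapid mixing of 2-exchange chains is known for special graph classes [2] and under minimum-degree conditions [9].

The closest work is OpenAI's polynomial-time approximation scheme for counting perfect matchings in general graphs [13], simplified by Liu and Meng [11]. That algorithm explicitly computes a hierarchy of bottleneck weights and adds virtual edges according to it. It then runs many matchings that exchange whole alternating cycles. It is faster than ours, but it does not bound the mixing of one matching under local moves.

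We borrow the bottleneck hierarchy from [13], and the division of a cycle into intervals and the isolation of an even interval from [11]. Both appear only in our analysis. We show that balanced penalties produce the hierarchy by themselves. We also show that dispensing with the extra matchings and the cycle exchanges costs $n^{\Theta(\log n)}$ in worst-case relaxation time.

## 3 Simulated annealing with balanced penalties

### 3.1 Balanced constrained simulated annealing (BCSA)

Figure 1 gives the algorithm. It uses a Markov kernel $P_{\alpha,T}$ on $\mathcal Z$ with stationary distribution $\pi_{\alpha,T}$.

```
1.  procedure BCSA
2.     set z ← z⁰, α ← α⁰, T ← T₀;
3.     for k ← 0 to S do
4.        repeat N_T times
5.           draw the next z from P_{α,T}(z, ·);
6.           set α_i ← α_i + ϱ T (h_i(z) − δ) for every i;
7.        end_repeat
8.        set T ← κ T;
9.     end_for
10.    return z;
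11. end_procedure
```

**Fig. 1** The BCSA procedure

Line 5 is the probabilistic descent. Line 6 is an ascent on $L(z,\alpha)-\delta\sum_i\alpha_i$. It raises the penalty of a violated constraint and slowly lowers that of a satisfied one. Line 8 is geometric cooling. We call one pass through Lines 5 and 6 a *trial*. We measure time in trials and treat real arithmetic as exact.

As in CSA, the variables and the penalties evolve together. BCSA differs from CSA in the shift by $\delta$ and in taking small gradient steps in $\alpha$ instead of Metropolis steps. Its penalties have no cap and may be negative.

### 3.2 Formulation with artificial variables

**Definition 4** An *additive problem* consists of a family $\mathcal Y$ of nonempty subsets of $m$ items, integer item costs $0\le c_e\le W$, and a symmetric proposal matrix on $\mathcal Y$. The aim is to minimize $c(y)=\sum_{e\in y}c_e$. The problem is *regular* if all members of $\mathcal Y$ have the same size and every item lies in the same fraction $u$ of them.

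The matching problem is regular. Its items are the edges, $u=1/(n-1)$, and the proposal is a uniformly random 2-exchange.

We give every item an artificial copy, whose price is its penalty, and impose the constraints that no artificial copy is used:

$$\mathcal Z=\{(y,a):y\in\mathcal Y,\ a\subseteq y\},\qquad f(y,a)=c(y\setminus a),\qquad h_e(y,a)=\mathbf 1[e\in a]. \tag{2}$$

Thus $\mu_T(y,\emptyset)\propto e^{-c(y)/T}$. Put

$$\lambda_e=e^{-c_e/T}+e^{-\alpha_e/T},\qquad \lambda(y)=\prod_{e\in y}\lambda_e,\qquad \nu_\lambda(y)\propto\lambda(y). \tag{3}$$

Under $\pi_{\alpha,T}$, the solution $y$ has law $\nu_\lambda$. Given $y$, its items are artificial independently, with probabilities $e^{-\alpha_e/T}/\lambda_e$.

Let $K_\lambda$ be the lazy Metropolis chain for $\nu_\lambda$. With probability $1/2$ it stays at $y$. Otherwise it proposes $y'$ and accepts with probability $\min\{1,\lambda(y')/\lambda(y)\}$. One step of $P_{\alpha,T}$ is a step of $K_\lambda$ followed by a fresh draw of $a$ given $y$.

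**Example 1** In $K_6$, give five edges of a hexagon cost $0$, the sixth cost $1$, and every chord cost $W$. Each 2-exchange from the matching of cost $1$ introduces a chord. This local minimum therefore has depth at least $W-1$, and SA needs expected time at least $e^{(W-1)/T}$ to leave it at temperature $T$. At a balanced pair, each chord appears with equilibrium probability at least $\delta/2$, however large $W/T$ may be. □

## 4 Finite-time convergence of BCSA

This section states the convergence results. The longer proofs are in the appendices.

### 4.1 General problems

**Theorem 1** *Let $0<p<1/2$, $\delta=p/(3m)$ and $\omega=p\delta^2/48$. Let $T_*>0$ satisfy $\ell=\log(T_0/T_*)\ge1$. Assume the following.*

*(a) Each $P_{\alpha,T}$ is reversible for $\pi_{\alpha,T}$ and has nonnegative eigenvalues. Moreover, for all arguments,*

$$P_{\alpha',T}(z,z')\le e^{2\|\alpha-\alpha'\|_1/T}P_{\alpha,T}(z,z').$$

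*(b) The spectral gap of $P_{\alpha,T}$ is at least $\gamma>0$ whenever $(\alpha,T)$ is balanced.*

*(c) The start satisfies $\|x(\alpha^0,T_0)-\delta\mathbf 1\|^2\le\omega$ and $L(z^0,\alpha^0)\le\min_zL(z,\alpha^0)+T_0$.*

*With $H=\log|\mathcal Z|$, set*

$$A=\frac{4(H+4)^2\ell^2}{\omega},\qquad J=\left\lceil\max\left\{\frac2\gamma,\frac{4m^2A}{\omega}\right\}\right\rceil, \tag{4}$$

*and run BCSA with $N_T=J^3$, $S=J^4$, $\kappa=e^{-\ell/S}$ and $\varrho=A/J^7$. Then the law of its output is within total variation distance $p$ of $\mu_{T_*}$.*

The proof is in Appendix A. The run has at most $2J^7$ trials. For formulation (2), only assumption (b) needs a problem-specific argument.

**Corollary 1** *Consider a regular additive problem, with $p$ and $\delta$ as above. Suppose that $K_\lambda$ has gap at least $\gamma$ for every positive $\lambda$ under which each item has probability at least $\delta/2$. Then, for any $T_*>0$, BCSA samples $\mu_{T_*}$ within total variation distance $p$ in a number of trials polynomial in $m$, $1/p$, $1/\gamma$ and $\log(2+W/T_*)$. For $T_*=1/\log(|\mathcal Y|/p)$, it returns an optimal solution with probability at least $1-2p$.*

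*Proof* The kernel $P_{\alpha,T}$ is reversible, and its nonzero eigenvalues are those of $K_\lambda$. Let $s=\|\alpha-\alpha'\|_1/T$. Replacing $\alpha$ by $\alpha'$ multiplies each acceptance probability, and the conditional probability of each $a$, by at most $e^s$. A diagonal entry of $K_\lambda$ is at least $1/2$ and changes by at most $s/2$. This proves (a). Since $\nu_\lambda(e\in y)\ge x_e$, the hypothesis gives (b).

For (c), take

$$T_0=\max\{14m^2W/p,\ 3T_*\},\qquad \alpha^0_e=c_e+T_0\log(u/\delta-1),$$

and any $z^0=(y,\emptyset)$. In the initial equilibrium, $y$ has law proportional to $e^{-c(y)/T_0}$, and each of its items is artificial with probability $\delta/u$. Hence $|x_e-\delta|\le2\delta mW/T_0$, which gives the first condition. Since $u\ge1/m$, we have $\alpha^0\ge0$. Thus $L(\cdot,\alpha^0)\ge0$, while $L(z^0,\alpha^0)\le mW\le T_0$.

Finally, $|\mathcal Z|\le3^m$, and the nonoptimal solutions have $\mu_T$-probability at most $|\mathcal Y|e^{-1/T}$. □

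### 4.2 Matching in general graphs

**Theorem 2** *Let $\lambda$ be any positive weights on the edges of $K_n$. If every edge has probability at least $d$ under $\nu_\lambda$, then the 2-exchange chain satisfies*

$$\frac1{\operatorname{gap}(K_\lambda)}\le6\,n^{4k+4}\left(\frac{2n}d\right)^k,\qquad k=2\log_2n+4. \tag{5}$$

The proof, in Appendix B, has two steps. The lower bound on the edge probabilities first forces $\lambda$, after a rescaling at the vertices, to lie within a factor $2n/d$ of a weight defined by nested vertex sets. These sets play the part of blossoms. We then connect any two matchings by 2-exchanges while holding only $O(\log n)$ auxiliary edges at a time.

**Example 1 (cont'd)** For $n=6$, Theorem 2 bounds the relaxation time at every balanced pair by a fixed power of $1/\delta$. The dependence on $W/T$ has disappeared. □

Taking $d=\delta/2$ in Theorem 2 and applying Corollary 1 gives the main result.

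**Theorem 3** *Let $0<p<1/2$. For every instance of the matching problem, BCSA on formulation (2) with 2-exchange moves returns a minimum-cost perfect matching with probability at least $1-2p$ after*

$$(n/p)^{O(\log n)}(\log W)^{O(1)} \tag{6}$$

*trials. For any $T_*>0$, it samples $\mu_{T_*}$ within total variation distance $p$ in the same number of trials, with $\log W$ replaced by $\log(3+W/T_*)$.*

The schedule depends only on $n$, $W$, $p$ and $T_*$.

### 4.3 Staged problems

Constraint partitioning in [20] is motivated by problems whose constraints are local in space or time. The simplest case is a chain of $n\ge2$ stages, each with $q$ states:

$$\min_{y\in\{1,\dots,q\}^n}\ \sum_{t=1}^{n-1}c_t(y_t,y_{t+1}),\qquad c_t(\cdot,\cdot)\in\{0,\dots,W\}. \tag{7}$$

A satisfiable set of constraints between consecutive stages can be expressed by giving the forbidden pairs cost $nW$. Problem (7) is regular and additive, with one item for each triple $(t,y_t,y_{t+1})$. The proposal gives a uniformly chosen stage a uniformly chosen state.

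**Theorem 4** *For $0<p<1/2$, BCSA on formulation (2) solves (7) with probability at least $1-2p$ in a number of trials polynomial in $n$, $q$, $1/p$ and $\log W$.*

The proof is in Appendix C.

## 5 Lower bounds for matching

### 5.1 A common penalty

**Theorem 5** *For every even $n\ge4$, there is an instance with costs in $\{0,1\}$ and a unique optimum $M^*$ for which the following holds. Run $K_\lambda$ with all $\alpha_e$ equal. Their common value and the temperature may be chosen before each trial by any rule, using the entire past. If the initial matching shares at most half of its edges with $M^*$, then the probability of visiting $M^*$ within $t$ trials is at most $(4t+1)2^{-n/14}$.*

Ordinary lazy SA is the case $\alpha_e=+\infty$. The proof, in Appendix D, is a drift argument in the manner of [16].

### 5.2 Arbitrary penalties

**Theorem 6** *Let $n=2\cdot3^{8j}$ with $j\ge2$. There is an instance with $W\le n^3$ for which the following holds in formulation (2). Let $0<T\le1$, and let $\alpha$ be any penalty vector with $\pi_{\alpha,T}(h=0)\ge1/2$. Then every chain that is reversible for $\pi_{\alpha,T}$ and replaces at most $j$ edges of the matching per move has spectral gap*

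$$O\big((5/\sqrt n)^{j}\big)=n^{-\Omega(\log n)}. \tag{8}$$

The proof is in Appendix E. The theorem applies to all balanced pairs with $T\le1$ and $\delta=p/(3m)$, and the proof of Theorem 1 shows that such pairs exist. Hence the order $\log n$ of the exponent in (5) cannot be lowered. The theorem concerns the time to reach equilibrium. It does not bound the time to find one optimal matching.

## 6 Conclusions

Penalties that keep every constraint slightly violated allow annealing to cool geometrically while following the constrained Gibbs distribution, provided that the chain mixes at balanced pairs. For weighted matching in general graphs, they reduce the worst-case time of 2-exchange annealing from exponential to quasi-polynomial. For a chain of stages, they give polynomial time.

The bounds have large exponents, and BCSA is not a practical competitor to Edmonds' algorithm. We have also not shown that it finds an optimal matching in polynomial time. By Theorem 6, a proof of that statement would have to analyze the search away from equilibrium.

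## Appendix A: proof of Theorem 1

Write

$$\Phi(\alpha,T)=\|x(\alpha,T)-\delta\mathbf 1\|^2,\qquad \Lambda_{\alpha,T}(z)=\frac{L(z,\alpha)-\min_{z'}L(z',\alpha)}{T}.$$

Put $\eta=N_T\varrho=A/S$ and $\varepsilon=1/\kappa-1$. The parameters satisfy

$$\varepsilon\le2\ell/S\le1,\qquad \eta\le\frac1{2m},\qquad 2mN_T\eta\le\frac\omega2,\qquad J\ge\max\{8H,\,300,\,1/\omega\}.$$

The proof has three parts.

**(a) An exact update.** Let $r=x(\alpha,T)-\delta\mathbf 1$ and $\alpha^\circ=\alpha+\eta Tr$. We claim that

$$\Phi(\alpha^\circ,\kappa T)\le\Phi(\alpha,T)+(H+4)^2\varepsilon^2/\eta. \tag{9}$$

Set $\Lambda=\Lambda_{\alpha,T}$, $\eta'=(1+\varepsilon)\eta\le1/m$ and $\zeta=\eta'\,r\cdot h+\varepsilon\Lambda$. The distributions $\pi_s\propto\pi_{\alpha,T}\,e^{-s\zeta}$, $0\le s\le1$, join $\pi_{\alpha,T}$ to $\pi_{\alpha^\circ,\kappa T}$. Define the positive semidefinite form

$$\langle F,G\rangle=\int_0^1\operatorname{Cov}_{\pi_s}(F,G)\,ds.$$

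Differentiation in $s$ gives $x(\alpha^\circ,\kappa T)=x(\alpha,T)-v$, where $v_i=\langle h_i,\zeta\rangle$. By the Cauchy–Schwarz inequality and the definition of $\zeta$,

$$\|v\|^2\le\frac m4\langle\zeta,\zeta\rangle\le\frac{\langle\zeta,\zeta\rangle}{\eta'},\qquad r\cdot v=\frac{\langle\zeta,\zeta\rangle-\varepsilon\langle\Lambda,\zeta\rangle}{\eta'}.$$

Therefore

$$\|r-v\|^2-\|r\|^2\le\frac{2\varepsilon\langle\Lambda,\zeta\rangle-\langle\zeta,\zeta\rangle}{\eta'}\le\frac{\varepsilon^2\langle\Lambda,\Lambda\rangle}{\eta'}.$$

Since $|\eta'r\cdot h|\le1$, comparison with a point where $\Lambda=0$ gives $\pi_s(z)\le e^{2-\Lambda(z)}$. Thus $\pi_s(\Lambda\ge H+2+t)\le e^{-t}$ for all $t\ge0$. The second moment of $\Lambda$ is then at most $(H+4)^2$, which proves (9).

**(b) One temperature.** A *round* consists of the $N_T$ trials at one temperature. Call it *good* if its initial data $(z,\alpha,T)$ satisfy $\Phi(\alpha,T)\le\delta^2/4$ and $\Lambda_{\alpha,T}(z)\le J$. Condition on the history up to the start of a good round. Then $(\alpha,T)$ is balanced, and $\pi=\pi_{\alpha,T}$ satisfies $\pi(z)\ge e^{-J-H}\ge e^{-2J}$.

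First consider the *frozen* chain, in which $\alpha$ is held fixed. We use two standard spectral bounds [10, Chap. 12]. Its distance from $\pi$ after $t$ steps is at most $e^{-\gamma t}\pi(z)^{-1/2}$. In equilibrium, the sum of $t$ successive values of a function $F$ has variance at most $2t\operatorname{Var}_\pi(F)/\gamma$.

As $\gamma\ge2/J$, the distance is at most $e^{-J}$ for $t\ge J^2$. Let $w$ be the average of $h-x(\alpha,T)$ over the round. We discard the first $J^2$ trials, couple the remainder with a stationary chain, and apply the variance bound. This gives

$$\mathbb E_{\rm frozen}\|w\|\le\sqrt m\left(\frac1J+e^{-J}+\frac1{2J}\right)\le\frac{2\sqrt m}J.$$

In the actual round, each penalty moves by at most $\eta T$. By assumption (a), the probability of each trajectory is at most $e^{2mN_T\eta}\le e^{\omega/2}\le2$ times its frozen probability. Hence $\mathbb E\|w\|\le4\sqrt m/J$.

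The round ends with $\alpha'=\alpha^\circ+\eta Tw$. The Jacobian of $x(\cdot,T)$ is $-\operatorname{Cov}(h)/T$, whose norm is at most $m/(4T)$. So $\Phi(\cdot,\kappa T)$ is Lipschitz with constant $m^{3/2}/T$. Together with (9), this gives

$$\mathbb E\,\Phi(\alpha',\kappa T)\le\Phi(\alpha,T)+\frac{(H+4)^2\varepsilon^2}\eta+\frac{4m^2\eta}J\le\Phi(\alpha,T)+\frac{2\omega}S. \tag{10}$$

Also $\Lambda_{\alpha',\kappa T}\le(1+\varepsilon)(\Lambda_{\alpha,T}+m\eta)\le2\Lambda_{\alpha,T}+1$. The last state $z'$ of the round therefore satisfies

$$\Pr\big(\Lambda_{\alpha',\kappa T}(z')>J\big)\le\Pr\big(\Lambda_{\alpha,T}(z')>J/4\big)\le2\big(e^{H-J/4}+e^{-J}\big)\le4e^{-J/8}. \tag{11}$$

**(c) The whole run.** Round $0$ is good by assumption (c). Stop at the start of the first round that is not good, or at the start of round $S$ if that comes first. By (10), the stopped value of $\Phi$ has mean at most $3\omega$. Markov's inequality and (11) show that some round fails to be good with probability at most

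$$12\omega/\delta^2+4J^4e^{-J/8}\le p/4+\omega.$$

Here we used $4J^4e^{-J/8}\le1/J$ for $J\ge300$.

Round $S$ has temperature $T_*$. If it is good, the conditional law of the output is within $\omega+e^{-J}\le2\omega$ of a balanced equilibrium. That equilibrium is infeasible with probability at most $3m\delta/2=p/2$, so it is within $p/2$ of $\mu_{T_*}$. The total error is at most $3p/4+3\omega\le p$. □

## Appendix B: proof of Theorem 2

Multiplying all weights at one vertex by a positive constant changes neither $\nu_\lambda$ nor $K_\lambda$. We call this *rescaling*. A positive edge weight $B$ is *hierarchical* if $B_{uw}\ge\min\{B_{uv},B_{vw}\}$ for all distinct $u,v,w$. The weight between the ends of a path is then at least the smallest weight on the path. We write $B(M)=\prod_{e\in M}B_e$.

**Lemma 1** *Under the hypothesis of Theorem 2, $\lambda$ can be rescaled so that $B/R\le\lambda\le B$ for a hierarchical $B$, where $R=2n/d$.*

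*Proof* For a vertex set $U$, let $g(U)$ be the total weight of the perfect matchings of $K_n-U$, divided by that of $K_n$. The edge $uv$ has probability $\lambda_{uv}\,g(\{u,v\})$.

Fix a vertex $r$, and rescale the others so that $g(\{r,u\})=1$ for all $u\ne r$. Then $\lambda_{ru}\in[d,1]$ and $\sum_u\lambda_{ru}=1$. For $u,v,w\ne r$, put $t(u,v,w)=g(\{r,u,v,w\})$ if the three are distinct, and $t(u,v,w)=0$ otherwise.

Adding the edge $uv$ to a matching gives

$$\lambda_{uv}\,t(u,v,w)\le1. \tag{12}$$

For every $s\ne r$, we also have

$$t(u,v,w)\le t(s,v,w)+t(u,s,w)+t(u,v,s). \tag{13}$$

This is immediate if two of the four vertices coincide. Otherwise, we use the classical path-swapping argument [5]. Superimpose a matching that misses exactly $r,u,v,w$ and one that misses exactly $r,s$. The alternating path from $s$ ends at $u$, $v$ or $w$. Swapping the two matchings along it is injective and preserves the product of their weights. This gives (13), because every factor $g(\{r,\cdot\})$ equals one.

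For distinct $u,v\ne r$, let $B_{uv}$ be the largest $b$ for which some path $u=v_0,\dots,v_l=v$ in $K_n-r$ has all weights at least $b$. This weight is hierarchical on $K_n-r$, and $B_{uv}\ge\lambda_{uv}$. Apply (13) with $s=v_{i-1}$ along such a path, and then (12):

$$t(u,v_i,w)\le t(u,v_{i-1},w)+2/B_{uv}.$$

Hence $t(u,v,w)\le2n/B_{uv}$. Summing over the partner of $r$ gives

$$g(\{u,v\})=\sum_w\lambda_{rw}\,t(u,v,w)\le2n/B_{uv}.$$

The edge $uv$ has probability at least $d$, so $\lambda_{uv}\ge B_{uv}/R$.

Finally, let $b_0$ be the least of the values $B_{uv}$. Rescale $r$ by $b_0$, and set $B_{ru}=b_0$ for all $u$. □

For two matchings, $I+F$ denotes their union as a multiset. It consists of disjoint alternating cycles, with a common edge counted as a cycle of length two. We order these cycles by their least vertices.

**Lemma 2** *Let $B$ be hierarchical and let $I\ne F$ be perfect matchings. There is a sequence of at most $3n$ 2-exchanges from $I$ to $F$ in which each matching $M$ has a companion perfect matching $M'$ such that:*

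*(i) $B(M)B(M')\ge B(I)B(F)$;*

*(ii) $M+M'$ is obtained from $I+F$ by replacing at most $k=2\log_2n+4$ edges;*

*(iii) for some cycle $C$ of $I+F$, the matching $M$ agrees with $F$ on the cycles before $C$ and with $I$ on those after $C$.*

*Proof* Color $I$ red and $F$ blue. We interchange the colors one cycle at a time, in order. The red edges will form $M$ and the blue edges $M'$. Cycles of length two need no moves. All changes made for a longer cycle $C$ stay within its vertex set, which gives (iii).

*Blocks.* Delete an edge of least $B$-weight from $C$. Split the resulting path at an edge of least weight, and continue recursively down to single vertices. The subpaths obtained, called *blocks*, form a binary tree. Every edge inside a block is at least as heavy as the other edges of $C$ at its ends.

*Flipping a block.* Label each edge by its $B$-weight. Let $Q$ be a block with ends $a,b$. Let $a'a$ and $bb'$ be the current edges at those ends that do not belong to the path $Q$. To *flip* $Q$, we do the following.

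1. If $Q$ is a single vertex, do nothing.
2. If $Q$ has an odd number of vertices, at least three, interchange the colors inside $Q$. Replace $a'a$ by $a'b$ and $bb'$ by $ab'$, keeping their colors and labels.
3. If $Q$ is even and spans a current cycle, interchange the colors on that cycle.
4. Otherwise $Q$ is even, and $a'a$ and $bb'$ are disjoint edges of one color. Interchange the colors inside $Q$. Replace these two edges by $a'b'$, with the same color and the smaller label, and $ab$, with the opposite color and the larger label.

In each case, both colors remain perfect matchings, at most two edges are replaced, and the product of the labels is unchanged.

Suppose that we flip several disjoint blocks in succession. We claim that every label stays at most the $B$-weight of its edge. A flip does not touch the edges inside a disjoint block, and it does not increase any label at a vertex outside the flipped block. So, when $Q$ is flipped, the labels of $a'a$ and $bb'$ are at most the least weight inside $Q$, which is at most $B_{ab}$. The claim for the new edges now follows from the hierarchical inequality along the paths $a'ab$, $abb'$ and $a'abb'$. Thus the resulting pair satisfies (i).

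*The order of flips.* Traverse the tree of blocks in postorder, visiting the larger child first, as in register allocation [17]. Keep a stack of disjoint blocks. At a leaf, push the leaf. At an internal node, replace its two children, which are on top of the stack, by the node. The stack never holds more than $\log_2n+1$ blocks.

With each stack, associate the pair obtained from the original coloring of $C$ by flipping the blocks of the stack from bottom to top. The empty stack gives the original coloring, and the last stack gives the opposite one. Each pair satisfies (i) and has at most $k-2$ replaced edges.

*Joining consecutive matchings.* Pushing a leaf changes nothing. Suppose that $Q$ replaces its children $Q_1,Q_2$. The flips lower in the stack are the same before and after this step. Both pairs then interchange the colors inside $Q_1$ and inside $Q_2$. All other changes involve only the ends of $Q_1$ and $Q_2$ and the two current outside neighbors of $Q$, if any. So the two red matchings differ only on a set $U$ of at most six vertices, which both match perfectly.

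If they differ, let $uv$ be a pair of greatest $B$-weight in $U$. In each matching that lacks $uv$, replace the edges $uu',vv'$ by $uv,u'v'$. This does not lower the $B$-weight, because

$$B_{uv}\ge\max\{B_{uu'},B_{vv'}\},\qquad B_{u'v'}\ge\min\{B_{uu'},B_{vv'}\}.$$

Each new matching keeps the companion of the matching it came from, so (i) and (ii) hold. The two matchings that now contain $uv$ differ on at most four vertices. They are therefore equal or one 2-exchange apart.

We use at most three moves for each internal node of a block tree, and there are fewer than $n$ such nodes over all cycles. □

We now apply the encoding method of [6]. The canonical-path bound [18] states the following for a reversible chain $K$ with stationary law $\nu$. If each ordered pair of states is joined by a simple path of length at most $D$, then

$$\frac1{\operatorname{gap}(K)}\le D\max_{M\to M^+}\frac{1}{\nu(M)K(M,M^+)}\sum_{(I,F)\text{ using }M\to M^+}\nu(I)\nu(F). \tag{14}$$

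Use the paths of Lemma 2 with loops erased, and write $\nu=\nu_\lambda$. Since $1/R\le\lambda_e/B_e\le1$, properties (i) and (ii) give

$$\nu(I)\nu(F)\le R^k\nu(M)\nu(M').$$

Given $(M,M')$, there are at most $n^{4k}$ choices for the lists of removed and added edges, and these lists determine $I+F$. By (iii), the choice of $C$ and of its coloring then determines $(I,F)$. So at most $2n^{4k+1}$ pairs give rise to $(M,M')$. Summing over $M'$, we find that the paths through $M$ have total mass at most $2n^{4k+1}R^k\nu(M)$.

This bound holds at both ends of a transition, and

$$\nu(M)K_\lambda(M,M^+)\ge\min\{\nu(M),\nu(M^+)\}/n^2.$$

Substitution in (14), with $D=3n$, proves (5). □

## Appendix C: proof of Theorem 4

Under $\nu=\nu_\lambda$, the sequence $y_1,\dots,y_n$ is a Markov chain. If every item has probability at least $d$, then all its transition probabilities lie in $[d,1]$.

Join $y$ to $y'$ by overwriting the coordinates from left to right. An intermediate state and its companion are

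$$w=(y'_1,\dots,y'_t,y_{t+1},\dots,y_n),\qquad w'=(y_1,\dots,y_t,y'_{t+1},\dots,y'_n).$$

Given $t$, they determine $(y,y')$. The products $\nu(w)\nu(w')$ and $\nu(y)\nu(y')$ differ only in the two transitions across the cut, so $\nu(y)\nu(y')\le d^{-2}\nu(w)\nu(w')$.

A transition $w\to w^+$ identifies the cut at each of its ends. It therefore carries mass at most $d^{-2}\min\{\nu(w),\nu(w^+)\}$, while its equilibrium flow is $\min\{\nu(w),\nu(w^+)\}/(2nq)$. By (14), the gap is at least $d^2/(2n^2q)$. Corollary 1, with $d=\delta/2$ and $m=(n-1)q^2$, completes the proof. □

## Appendix D: proof of Theorem 5

Let $s=n/2$, and name the vertices $a_1,\dots,a_s,b_1,\dots,b_s$. Give $a_ib_l$ cost $0$ when $i\le l$, and give every other edge cost $1$. The only perfect matching of cost zero is $M^*=\{a_ib_i\}$. With a common penalty, $\lambda(M)$ is a nonincreasing function of $c(M)$. So every proposal that does not increase the cost is accepted.

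Let $M\ne M^*$ and $D=|M^*\setminus M|$. At most $D$ exchanges decrease $D$, each by at most two.

Now fix $a_jb_j\in M$, and put $U=\{a_i:i<j\}\cup\{b_l:l>j\}$. We claim that $M$ has either an edge of cost $1$ meeting $U$, or an edge of cost $0$ with both ends in $U$. Otherwise, each $a_i$ with $i<j$ is matched to some $b_l$ with $i\le l<j$. Likewise, each $b_l$ with $l>j$ is matched to some $a_i$ with $j<i\le l$. These conditions force $M=M^*$.

The edge just found is not in $M^*$. It can be exchanged with $a_jb_j$ without increasing the cost, because each vertex of $U$ has a free edge to $a_j$ or $b_j$, whichever is on the opposite side. Hence at least $s-D$ distinct exchanges increase $D$ by one and are always accepted.

The expected change of $2^{-D}$ in one trial is therefore at most a positive multiple of $3D-(s-D)/2$. This is nonpositive for $0<D\le s/7$. For $D>s/7$, the next value of $2^{-D}$ is at most $4\cdot2^{-s/7}$. Stop the process at $M^*$. After $t$ trials, the mean of $2^{-D}$ is at most $(4t+1)2^{-s/7}$, and this bounds the probability that $D=0$. □

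## Appendix E: proof of Theorem 6

**(a) The instance.** Take two complete ternary trees, each with $8j$ levels of internal nodes, and join their roots. The $n$ leaves are the vertices of $K_n$, and every internal node has degree four. Identify each edge $e$ of $K_n$ with the tree path between its ends, and let $|e|$ be the length of that path.

Each tree edge has an odd number of leaves on either side, so the paths of a perfect matching cover it at least once. Call a matching *tight* if it covers every tree edge exactly once.

At each internal node, assign the colors $1,2,3$ to the three ways of pairing its four tree edges. Tight matchings then correspond bijectively to colorings of the internal nodes. A path determines a color at each internal node that it passes. Call $e$ *pure* if these colors agree, and *mixed* otherwise. Set

$$c_e=n^2\big(|e|+\mathbf 1[e\text{ is mixed}]\big).$$

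In a tight matching, two adjacent internal nodes have the same color unless the tree edge between them lies on a mixed path. Hence exactly three tight matchings have no mixed edge, namely the constant colorings $M_1,M_2,M_3$. Every other tight matching is determined by its set of mixed edges.

Moreover, each $e$ lies in a tight matching whose other edges are pure. To obtain it, color the nodes on $e$ as $e$ requires, and give every other node the color of the nearest node on $e$.

**(b) A barrier.** A *subtree* consists of a node and all its descendants. A matching edge is *inside* a subtree if both its ends are leaves of that subtree. The next argument is related to Parsons' lower bound for searching a tree [14].

**Lemma 3** *Let $i\ge1$. Suppose that changes of one node at a time take a subtree with $2i$ levels from one constant color to another. Then, at some time, at least $i$ mixed edges are inside it.*

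*Proof* Let $v$ be the root of the subtree. Exactly one path leaves the subtree, and it uses one of the three branches below $v$. Call the other two branches *closed*. Every tree edge of a closed branch, including its edge to $v$, lies on a path inside the subtree.

Let $i=1$, and suppose that no mixed edge is ever inside. Then $v$ always has the color of its two children in closed branches. When $v$ changes color, some branch is closed both before and after the change. Its node would have to change at the same time, which is impossible.

Let $i\ge2$, and suppose that at most $i-1$ mixed edges are ever inside. Consider the nine subtrees rooted at the grandchildren of $v$. Call a time *special* if it is the first or the last, or if one of the nine has $i-1$ mixed edges inside. In the latter case, that one contains all the mixed edges inside the whole subtree.

Six of the nine lie in closed branches. So, at every special time, at least five of the nine are constant and have the color of $v$. For two consecutive special times, one of the nine has this property at both. It has fewer than $i-1$ mixed edges inside throughout the interval, so by induction its color is the same at both times. Thus $v$ has the same color at all special times, a contradiction. □

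**(c) The probability of the barrier.** Let $E$ be the number of tree edges, and multiply all weights $e^{-L/T}$ by $e^{n^2E/T}$. Put

$$\xi=e^{-n^2/T},\qquad w_e=e^{(n^2|e|-\alpha_e)/T}.$$

In a tight matching, an artificial edge then contributes the factor $w_e$. Any other edge contributes $1$ if it is pure and $\xi$ if it is mixed. A matching that is not tight has an additional factor of at most $\xi$.

There are at most $n^n$ perfect matchings, so the feasible states have total weight between $3$ and $4$. By hypothesis, the infeasible states have total weight at most $4$. The last observation in (a) gives, for each $e$, an infeasible state of weight $w_e$ whose only artificial edge is $e$. Hence

$$\sum_ew_e\le4,\qquad \sum_e(w_e+\xi)\le5.$$

There are $2\cdot3^{4j}\ge\sqrt n$ disjoint subtrees with $4j$ levels. Choose one, $U$, for which the sum $\sigma$ of $w_e+\xi$ over the edges inside it is at most $5/\sqrt n$. Let $\mathcal B$ be the set of matchings that are not tight or have at least $j$ mixed edges inside $U$.

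After summing over its artificial subsets, a tight matching $M$ has weight

$$\prod_{e\in M\text{ pure}}(1+w_e)\prod_{e\in M\text{ mixed}}(w_e+\xi)\le e^4\prod_{e\in M\text{ mixed}}(w_e+\xi).$$

A tight matching in $\mathcal B$ is determined by its mixed edges. Choosing $j$ of them inside $U$ and the rest arbitrarily, we see that these matchings have total weight at most $e^4\sigma^je^5$. The matchings that are not tight have total weight at most $e^4n^n\xi\le e^4n^{-j}$. Therefore

$$\pi_{\alpha,T}(\mathcal B)=O\big((5/\sqrt n)^j\big). \tag{15}$$

**(d) The gap.** We claim that every route from $M_1$ to $M_2$ whose moves replace at most $j$ edges meets $\mathcal B$. If a route avoids $\mathcal B$, all its matchings are tight. Refine each move by recoloring the differing nodes one at a time. An edge common to both ends of the move passes only through nodes on which their colors agree, so it survives the refinement. Every intermediate matching thus has at most $2j-1$ mixed edges inside $U$. This contradicts Lemma 3 with $i=2j$.

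Let $\mathcal S$ be the set of states whose matching can be reached from $M_1$ by such moves without meeting $\mathcal B$. The set contains $(M_1,\emptyset)$ and omits $(M_2,\emptyset)$, so both it and its complement have probability at least $1/8$. Every transition out of $\mathcal S$ enters $\mathcal B$, so the equilibrium flow out of $\mathcal S$ is at most $\pi_{\alpha,T}(\mathcal B)$. Using the indicator of $\mathcal S$ as a test function bounds the gap by $64\,\pi_{\alpha,T}(\mathcal B)$. Now (15) gives (8). □
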